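# Lower Bounds on the Constants in Bayesian Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Haussler, Kearns and Schapire bounded the learning curves of the Bayes and Gibbs algorithms in terms of the VC dimension $d$. For a correct prior they left a factor of $1/\ln 2\approx1.44$ undetermined. For an incorrect prior they charged the Bayes algorithm twice as much as the Gibbs algorithm. We construct examples for both factors.

The bounds for correct priors require only that the one-inclusion graphs of the class have density at most $d$. Under this weaker hypothesis, which allows VC dimension up to $2d$, the factor 1.44 cannot be removed. For large $d$, a single class, prior and instance distribution force mistake probability $(1-\varepsilon)d/(2m\ln2)$ at every large sample size $m$.

For incorrect, nondegenerate priors and VC dimension $d$, we lower the leading constant of the Bayes algorithm from $2d$ to $2d-1$. For guarantees that hold with high confidence, this is exact for every $d$. For large $d$ we also give a single problem whose expected Bayes error is at least $(2-\varepsilon)d(\ln m)/m$ at every large $m$.

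## 1 Introduction

Suppose that a learner is shown instances $x_1,x_2,\ldots$, drawn independently from a distribution $\mathcal D$, and must guess each label $f(x_m)\in\{0,1\}$ before it is revealed. The target $f$ lies in a known class $\mathcal F$, on which the learner holds a prior $\mathcal P$. The *Bayes algorithm* guesses the label of larger posterior probability, tossing a fair coin in case of a tie. The *Gibbs algorithm* follows a concept drawn from the posterior.

Haussler, Kearns and Schapire [5] bounded the mistake probabilities of these algorithms in terms of the VC dimension $d$ of $\mathcal F$. When $f$ is drawn from $\mathcal P$, they obtained
$$\sum_{i\le m}\mathrm{Bayes}_i\le\sum_{i\le m}\mathrm{Gibbs}_i\le(1+o(1))\frac d2\log_2\frac md,\tag{1}$$
$$\mathrm{Bayes}_m\le d/m.\tag{2}$$
When $f$ is drawn from some other distribution and $\mathcal P$ is nondegenerate, they obtained
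$$\mathrm{Gibbs}_{m+1}\le(1+o(1))\frac dm\ln\frac md,\qquad \mathrm{Bayes}_{m+1}\le(1+o(1))\frac{2d}m\ln\frac md.\tag{3}$$
These are their Equations (19), (21), (23) and (24). Two of the constants look like artifacts of the proofs.

The first is the base of the logarithm in (1). The examples of Haussler, Littlestone and Warmuth [6] force only about $(d/2)\ln(m/d)$ mistakes. It was conjectured in [5] that (2) can be halved, which would close this gap. Li, Long and Srinivasan [8] later showed that $d/m$ is asymptotically the best worst-case guarantee at a given sample size. This does not decide the constant in (1), since by (1) itself no single problem can stay that hard at all sample sizes. Lower bounds whose problem does not vary with $m$ were studied by Antos and Lugosi [1].

Both (1) and (2) follow from one consequence of VC dimension $d$: the one-inclusion graphs have density at most $d$. We show that under this hypothesis the constant in (1) is optimal. Thus any improvement must use more about VC classes than their density and the growth rate it implies.

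The second constant is the factor of two in (3). Every consistent hypothesis obeys the first bound in (3). The factor is therefore needed only if a vote among consistent hypotheses can be nearly twice as bad as the worst of them. Earlier lower bounds [2,6,7] concern a single consistent hypothesis, and votes among hypotheses trained on *different* samples even remove the logarithm [9]. We show that the posterior vote can nearly double the error, and that it falls short of doubling by exactly one unit in the high-confidence constant.

## 2 Summary of results

Section 3 fixes notation. In Section 4 we derive (1) and (2) from the density and state the matching lower bound, Theorem 1.

The proof occupies Sections 5–7. Section 5 builds a random tree code that is hard to learn over a long but finite range of sample sizes. Section 6 chains infinitely many such codes into one class and bounds its density. Section 7 bounds the learning curve of this class from below.

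Section 8 treats incorrect priors, with $d$ again the VC dimension. Theorem 2 gives the upper bound with constant $2d-1$, and is proved in the appendix. Theorems 3 and 4 give the lower bounds.

## 3 Notational conventions

We write $\log$ for $\log_2$, $[n]$ for $\{1,\ldots,n\}$, $H$ for Shannon entropy in bits, and $\mathcal H$ for the binary entropy function. The mistake probabilities $\mathrm{Bayes}_m$ and $\mathrm{Gibbs}_m$ at trial $m$ are averaged over the target and the instances. A prior is *nondegenerate* if every finite sample labeled by a concept of $\mathcal F$ has a version space of positive probability. As in [5], we assume measurability throughout.

For a finite set $S$ of instances, the *one-inclusion graph* has vertex set $\mathcal F|_S$. Two labelings are adjacent if they differ on exactly one instance. The *density* $\mathrm{dens}(\mathcal F)$ is the supremum of the ratio of edges to vertices over all subgraphs of all these graphs. We have
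$$\tfrac12\dim(\mathcal F)\le\mathrm{dens}(\mathcal F)\le\dim(\mathcal F).$$
The first inequality comes from a shattered set, and the second is proved in [6].

## 4 Bounding the cumulative mistakes by the density

Let $\mathrm{dens}(\mathcal F)\le d$, with $d$ a positive integer. The one-inclusion algorithm of [6] uses only this hypothesis, so (2) holds.

For (1) we use a standard count (compare [4]). Let $\Pi(m)$ be the largest number of labelings of $m$ instances. Deleting an instance $x$ from $S$ reduces the number of labelings by the number of edges that flip $x$. Averaging over $x$ gives $\Pi(m-1)\ge(1-d/m)\Pi(m)$. Hence $\Pi(m)\le2^d\binom md$ for $m\ge d$.

By [5, Equation (16)], the Gibbs algorithm with a correct prior makes at most $\frac12\log\Pi(m)$ expected mistakes in $m$ trials. Therefore
$$\sum_{i\le m}\mathrm{Bayes}_i\le\sum_{i\le m}\mathrm{Gibbs}_i\le\frac d2\log\frac{2em}d.\tag{4}$$
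In particular, $\liminf_m m\,\mathrm{Bayes}_m\le d/(2\ln2)$. This constant cannot be lowered.

**Theorem 1.** *For every $\varepsilon>0$ and every sufficiently large $d$, there are a class $\mathcal F$ with $\mathrm{dens}(\mathcal F)\le d$, a prior $\mathcal P$ and a distribution $\mathcal D$ such that, with the target drawn from $\mathcal P$,*
$$\mathrm{Bayes}_m\ge(1-\varepsilon)\frac{d}{2m\ln2}\quad\text{for all sufficiently large }m.$$

To approach equality in (4), the labels must carry about $d\log m$ bits. Moreover, nearly all of this information must come from labels that are fair coins under the posterior. We obtain such labels from a variant of the random tree codes of sequential decoding [3].

## 5 A random tree code

Fix $0<\varepsilon<1/20$ and put $T=\lceil1/\varepsilon\rceil$. For $\beta<1$, write $\eta=\ln(1/\beta)$ and $\theta=\ln(2/(1+\beta))$. Then $2\theta\le\eta$, and $2\theta/\eta\to1$ as $\beta\to1$. Fix $\beta\in[1-\varepsilon,1)$ such that
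$$2(1+\varepsilon)\theta>\eta.\tag{5}$$
Next take a sufficiently large integer $R$, and put $L=\eta R$ and $q=\lceil e^{(1+\varepsilon)L}\rceil$. Finally take a sufficiently large integer $a$, and put
$$N=qa,\qquad B=\lceil e^{\eta a}\rceil,\qquad a_1=\lceil(1+\varepsilon)a\rceil,\qquad n=\lfloor a/\ln2\rfloor.$$
In Sections 5–7, asymptotic notation refers to $a\to\infty$ with $\varepsilon,\beta,R$ fixed.

Consider the complete $B$-ary tree of depth $R$. For each *lane* $v\in[N]$, each node $\nu$ has a state $\sigma_v(\nu)\in\{*,0,1\}$ and a set $\Sigma_v(\nu)\subseteq[q]$. At the root these are $*$ and $[q]$. They pass from parent to child by the following rules, with all choices independent.

- A state 0 or 1 is inherited.
- A state $*$ becomes $*$, 0 or 1 with probabilities $\beta$, $(1-\beta)/2$ and $(1-\beta)/2$.
- The parent's set $\Sigma$ is replaced by a uniformly random subset of size $\lfloor\beta|\Sigma|\rfloor$.

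At a leaf $\xi$, let the *bit* $s_v(\xi)$ be the state, or a fresh fair bit if the state is $*$. Let the *address* be $\psi_v(\xi)=\min\Sigma_v(\xi)$. This set is nonempty, since its size is at least $e^{\varepsilon L}-1/(1-\beta)$. Let $U(\nu)$ be the set of lanes in state $*$ at $\nu$.

A *test* consists of two sets of lanes $K$ and $Z$, symbols $b_v\in[q]$ for $v\in K$, and bits $y_v$ for $v\in Z$. A node $\nu$ is *heavy* for the test if
$$|K|+\tfrac12|Z\cap U(\nu)|\ge a_1.$$
It *fits* the test if, with at most one exceptional lane, $b_v\in\Sigma_v(\nu)$ for $v\in K$ and $\sigma_v(\nu)\in\{*,y_v\}$ for $v\in Z$. Both properties pass from a node to its ancestors.

**Lemma 1.** *There is a constant $C$, independent of $a$, such that some outcome of the construction has the following properties.*

*(a) For every test, at most $C$ nodes fit and have all their proper ancestors heavy.*

*(b) Every node $\nu$ of depth $r$ satisfies $(1-\varepsilon)N\beta^r\le|U(\nu)|\le(1+\varepsilon)N\beta^r$.*

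*(c) Let $0\le r\le R-1/\eta$. Let $\xi$ be a uniform leaf, let $\nu$ be its ancestor of depth $r$, and let $\mathbf v=(v_1,\ldots,v_n)$ be drawn independently and uniformly from $U(\nu)$. Then*
$$H\big(s_{v_1}(\xi),\ldots,s_{v_n}(\xi)\mid\nu,\mathbf v\big)\ge n-6Re^{-\varepsilon L}a.$$

**Proof:** (a) Fix a test. Given the data at a heavy node $\nu$, a particular child fits with probability at most
$$N\beta^{|K|-1}\Big(\frac{1+\beta}2\Big)^{|Z\cap U(\nu)|-1}\le4Ne^{-2\theta a_1}=:p.$$
By (5), $Bp\le e^{-\gamma a}$ for a constant $\gamma>0$.

The nodes counted in (a) form a rooted subtree. If there are more than $C$ of them, this contains a rooted subtree with exactly $C$ edges. There are at most $(CB)^C$ such subtrees. Exposing their nodes from the top shows that each qualifies with probability at most $p^C$. There are at most $(3(q+1))^{qa}$ tests, so (a) holds with probability $1-o(1)$ once $\gamma C>q\ln(3(q+1))$.

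(b) By the Chernoff bound, a node fails with probability at most $2\exp(-\varepsilon^2e^{\varepsilon L}a/3)$. There are $O(e^{La})$ nodes. Since $R$ is large, (b) holds with probability $1-o(1)$.

(c) Condition on $\nu$ and its data, and suppose that $U(\nu)$ satisfies (b). Let $n'$ be the number of distinct lanes in $\mathbf v$. Then
$$\mathbf E[n-n']\le n^2/(2|U(\nu)|)\le2e^{-\varepsilon L}a.$$
Let $n_i$ count those distinct lanes that are still in state $*$ after $i$ steps from $\nu$ toward $\xi$. Put $\Delta=\max_i|n_i-\beta^in'|$. Each $n_i$ is binomial, so $\mathbf E\Delta\le R\sqrt n$.

Let $V$ be the fraction of leaves below $\nu$ whose bits agree with those of $\xi$ on $\mathbf v$. Condition also on $\mathbf v$, on $\xi$, and on all data along its path. A leaf that departs from this path after $i$ steps agrees with probability $2^{-n_i}$. Hence the conditional expectation of $V$ is at most
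$$B^{-(R-r)}+\sum_{0\le i<R-r}B^{-i}2^{-n_i}\le(R+1)2^{-n'+\Delta}.$$
Here we used $\eta(R-r)\ge1$, $n'\ln2\le a$, and consequently $a\eta i+\beta^in'\ln2\ge n'\ln2$.

For a fixed code, the entropy in (c) is the mean of $-\log V$, and it is at most $n$. By Jensen's inequality, its expected shortfall from $n$, counted only on codes satisfying (b), is at most $2e^{-\varepsilon L}a+o(a)\le3e^{-\varepsilon L}a$. Sum over the at most $R$ values of $r$ and apply Markov's inequality. The probability that (b) holds and (c) fails is then at most $1/2$. ∎

Fix such a code. We also need a *check symbol* $c_v\in[3q]$ for every lane and every $T$-tuple of leaves, with the following property:

$(\ast)$ Two distinct $T$-tuples never agree in all $T$ addresses and in the check symbol on $a_1$ lanes.

We assign these symbols one tuple at a time. Apply Lemma 1(a) with $Z=\emptyset$. On any given $a_1$ lanes, at most $C^T$ tuples share the addresses of the current tuple. Uniformly random symbols for the current tuple therefore violate $(\ast)$ with probability at most
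$$\binom N{a_1}C^T(3q)^{-a_1}\le C^T(e/3)^{a_1}<1.$$

## 6 Chaining the codes at bounded density

A concept will be indexed by an infinite sequence of leaves $\xi_1,\xi_2,\ldots$. This sequence writes a word in each lane. The $j$th letter in lane $v$ is $(\psi_v(\xi_j),s_v(\xi_j))$. When $T$ divides $j$, the letter also includes $c_v(\xi_{j-T+1},\ldots,\xi_j)$. Thus the $j$th alphabet has size $A_j=6q^2$ if $T$ divides $j$, and $A_j=2q$ otherwise.

An instance of *rank* $j\ge1$ is a pair $(v,u)$, where $v$ is a lane and $u$ is a word of length $j-1$. Its label is 1 exactly when the word in lane $v$ begins with $u$ and $s_v(\xi_j)=1$. Call the resulting class $\mathcal F_0$.

A positive instance of rank $j$ reveals the first $j-1$ letters of its lane, and hence all labels of lower rank in that lane. We record two further facts.

- **(F1)** Sequences that share their first $j$ letters in $a_1$ lanes share their first $T\lfloor j/T\rfloor$ leaves. This follows from $(\ast)$.
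- **(F2)** If words of length $j$ are prescribed in at least $a_1+2$ lanes, then at most $C^T$ prefixes $(\xi_1,\ldots,\xi_j)$ match them with at most one exceptional lane. Indeed, (F1) applies to any two such prefixes, and by Lemma 1(a) each of the fewer than $T$ remaining leaves has at most $C$ possible values.

**Lemma 2.** *In every one-inclusion graph of $\mathcal F_0$, a unit charge on each edge can be divided between its endpoints so that no vertex receives more than $(1+3\varepsilon)a$. In particular, $\mathrm{dens}(\mathcal F_0)\le(1+3\varepsilon)a$.*

**Proof:** Fix a finite set $S$. For $y\in\mathcal F_0|_S$ and $j\ge0$, let $K_j(y)$ be the set of lanes in which $y$ has a positive instance of rank greater than $j$. Write $k_j(y)=|K_j(y)|$. These positive instances prescribe the first $j$ letters in the lanes of $K_j(y)$.

We give one charging rule for each integer $h$ with $a_1<h\le h_{\max}:=a_1+\lceil\varepsilon a\rceil$, and then average the rules. Fix $h$, and let $J(y)$ be the least $j$ with $k_j(y)\le h$.

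Consider an edge that flips an instance $x$ of rank $j$, and let $y^+$ be the endpoint at which $x$ is positive. Both endpoints have the same $k_j$. Also, $x$ is the positive instance of highest rank in its lane, since a higher one would determine its label. There are three cases.

*Case 1: $k_j>h$.* Charge either endpoint. By (F2), a vertex $y$ meets at most $C^T$ such edges of rank $j$. By (F1), it meets none if $k_{j+T}(y)>h$. Thus $j<J(y)\le j+T$, and $y$ receives at most $TC^T$.

*Case 2: $k_j\le h$ and $k_{j-1}(y^+)\le h+1$.* Charge $y=y^+$. The edges with $k_{j-1}(y)\le h$ lie in distinct lanes of $K_{J(y)}(y)$, so they contribute at most $k_{J(y)}(y)$.

Each edge can have $k_{j-1}(y)=h+1$ for only one value of $h$. The sets $K_i(y)$ are nested, so over all $h$ together there are at most $h_{\max}+1\le2a$ such edges charged to $y$. After averaging, they contribute at most $2/\varepsilon$.

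*Case 3: $k_j\le h$ and $k_{j-1}(y^+)\ge h+2$.* Now both endpoints have $J=j$. We treat together all vertices with the same labels outside rank $j$. They share $K=K_j$, as well as the addresses $b_v$ in the $j$th letters of the lanes $v\in K$.

Let $\omega=(\xi_1,\ldots,\xi_{j-1})$ be any prefix that matches the prescribed words in $K$. In each lane $v$ it selects the one instance $x_v(\omega)$ of rank $j$ that can be positive. Put $Z=\{v:x_v(\omega)\in S\}$. The sets $K$ and $Z$ determine which nodes are heavy. Call $\nu$ a *stop* for $\omega$ if

- $b_v\in\Sigma_v(\nu)$ for all $v\in K$,
- all proper ancestors of $\nu$ are heavy, and
- $\nu$ is a leaf or is not heavy.

A stop defines a subcube $Q(\omega,\nu)$ of labelings of the rank $j$ instances in $S$. Instances other than the $x_v(\omega)$ receive label 0. If $\nu$ is a leaf, $x_v(\omega)$ receives $s_v(\nu)$. Otherwise it receives $\sigma_v(\nu)$, and is left free when this state is $*$. The dimension of the subcube is at most $2\max(a_1-|K|,0)$.

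Every vertex under consideration lies in one of these subcubes. To see this, take a sequence that realizes the vertex and follow the path of $\xi_j$ to a stop.

Next, let $y$ have $J(y)=j$, and suppose that $Q(\omega,\nu)$ is within Hamming distance one of $y$. Then $\omega$ matches the words prescribed in $K_{j-1}(y)$ with at most one exception. By (F2), there are at most $C^T$ choices of $\omega$. For each of them, $\nu$ fits the test with bits $y_v=y(x_v(\omega))$, so there are at most $C$ choices of $\nu$. Thus at most $C^{T+1}$ subcubes lie within distance one of $y$.

Order the subcubes, and assign each vertex to the first that contains it. If both ends of an edge are assigned to the same subcube, split the charge equally. Otherwise charge the end assigned to the later subcube. That end lies outside the earlier subcube, and so has at most one neighbor in it. Hence $y$ receives at most $\max(a_1-k_{J(y)}(y),0)+C^{T+1}$ in this case.

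Since $k+\max(a_1-k,0)\le h_{\max}$ for $k\le h$, the averaged total charge is at most $h_{\max}+O(1)\le(1+3\varepsilon)a$. Summing the charges over the vertices of a subgraph gives the density bound. ∎

## 7 The factor of 1.44: correct priors

Let the prior on $\mathcal F_0$ choose the leaves $\xi_j$ independently and uniformly. Spread probability $2^{-j}$ uniformly over the instances of rank $j$. The $N$ instances of rank $j$ selected by any prefix then have total probability
$$\mu_j=2^{-j}/(A_1\cdots A_{j-1}).$$

We use $g=T^2$ independent copies of this problem on disjoint instance spaces. Copy $l\in[g]$ has probability $\pi_l$ proportional to $e^{-l\Lambda/g}$, where
$$\Lambda=\ln(\mu_j/\mu_{j+T})=T\ln(4q)+\ln(3q).$$
This defines $\mathcal F$, $\mathcal P$ and $\mathcal D$. The charges of Lemma 2 add over the copies, so
$$\mathrm{dens}(\mathcal F)\le(1+3\varepsilon)ga.\tag{6}$$

**Lemma 3.** *Consider a copy of probability $\pi$. Suppose that for some $j\ge1$ and some integer $0\le r\le R-1/\eta$,*
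$$\beta(1-3\varepsilon)\frac a{\ln2}\le m\pi\mu_j\beta^r\le(1-3\varepsilon)\frac a{\ln2}.\tag{7}$$
*Then the probability that $x_m$ falls in this copy and the Bayes algorithm errs on it is at least $(1-7\varepsilon)a/(2m\ln2)$.*

**Proof:** We help the learner by revealing the targets in the other copies, the prefix $\omega=(\xi_1,\ldots,\xi_{j-1})$, and the ancestor $\nu$ of $\xi_j$ at depth $r$. Call the instances $x_v(\omega)$ with $v\in U(\nu)$ *open*. All other labels of rank at most $j$ are now known.

We first show that labels of higher rank say little. Put $A=A_j\cdots A_{j+i-1}\le(6q^2)^i$. The instances of rank $j+i$ whose words extend those of $\omega$ have probability $\pi\mu_{j+i}A$. At most a fraction $1/A$ of them are positive, and all other instances of this rank are negative. We have $A\mathcal H(1/A)\le\log(eA)$, and (7) gives $m\pi\mu_j\le2ae^L$. Given $\omega$ and the training instances of rank above $j$, their labels therefore have entropy at most
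$$m\pi\mu_j\sum_{i\ge1}(4q)^{-i}\log\big(e(6q^2)^i\big)\le2ae^{-\varepsilon L}\log(18q^2).\tag{8}$$

Let $W$ consist of the revealed information, the positions of the open training instances, and all other training instances with their labels. Draw $\mathbf v$ as in Lemma 1(c), and put $Y_i=s_{v_i}(\xi_j)$. By that lemma and (8),
$$H(Y_1,\ldots,Y_n\mid\mathbf v,W)\ge n-\rho a,$$
where $\rho$ does not depend on $a$ and tends to 0 as $R\to\infty$.

By exchangeability, as in [5, Section 8], the terms $H(Y_i\mid Y_1,\ldots,Y_{i-1},\mathbf v,W)$ are nonincreasing. Each is at most 1. So for $n_0=\lfloor(1-\varepsilon)n\rfloor$, the term with $i=n_0+1$ is at least $1-\rho/\varepsilon$. Since $R$ is large, Fano's inequality shows that any prediction of $Y_{n_0+1}$ from $Y_1,\ldots,Y_{n_0},\mathbf v,W$ errs with probability at least $(1-\varepsilon)/2$.

We may generate the first $n_0$ open training instances from $v_1,\ldots,v_{n_0}$, and a uniform open test instance from $v_{n_0+1}$. Given the target, the number of open training instances is binomial. By Lemma 1(b) and (7), its mean is at most $(1-2\varepsilon)a/\ln2$, so it exceeds $n_0$ with probability $o(1)$. The Bayes algorithm therefore errs on a uniform open instance with probability at least $(1-2\varepsilon)/2$.

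Finally, whatever the target and the training sample, $x_m$ is open with probability at least $(1-\varepsilon)\pi\mu_j\beta^r$, and it is then uniform among the open instances. The lower bound in (7) completes the proof. ∎

**Proof of Theorem 1:** For each $j$, the values of $\ln(m\pi)$ that satisfy (7) for some $r$ include an interval of length $L-1$. These intervals are disjoint, because $\mu_j/\mu_{j+1}\ge4q$. They repeat with period $\Lambda$, with $T$ intervals in each period. Since $R$ is large, $T(L-1)/\Lambda\ge1-3\varepsilon$.

The $g$ numbers $\ln(m\pi_l)$ are equally spaced over one period. Hence, for every sufficiently large $m$, at least $(1-3\varepsilon)g-T\ge(1-4\varepsilon)g$ copies satisfy (7). Lemma 3 gives
$$\mathrm{Bayes}_m\ge(1-11\varepsilon)\frac{ga}{2m\ln2}.$$
Take $a=\lfloor d/((1+3\varepsilon)g)\rfloor$, apply (6), and rescale $\varepsilon$. ∎

Summing over $m$ and comparing with (4), we see that on this problem both algorithms make between $(1-\varepsilon)\frac d2\log m-O(1)$ and $\frac d2\log m+O(1)$ expected mistakes as $m\to\infty$.

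## 8 The factor of two: incorrect priors

From now on $d$ bounds the VC dimension, and the target is any fixed $f\in\mathcal F$. Upper bounds for a target drawn from a distribution $\mathcal Q$ follow by averaging. Let $\mathrm{err}_m$ be the probability that the Bayes algorithm errs at trial $m+1$, given the first $m$ examples. Thus $\mathrm{Bayes}_{m+1}=\mathbf E[\mathrm{err}_m]$.

**Theorem 2.** *Fix $d\ge1$ and $\varepsilon>0$. As $m\to\infty$, uniformly over classes of VC dimension at most $d$, nondegenerate priors, targets and distributions,*
$$\mathbf E[\mathrm{err}_m]\le(2d-1+o(1))\frac{\ln m}m,\qquad \Pr\Big[\mathrm{err}_m>(2d-1+\varepsilon)\frac{\ln m}m\Big]\to0.$$

The proof is in the appendix. The constant in the second statement is exact, by a coupon collector example of the kind long used for consistent learners [2,6].

**Theorem 3.** *Fix $d\ge1$. For all large $m$ there are a finite class of VC dimension at most $d$, a nondegenerate prior, a target and a distribution such that $\mathrm{err}_m\ge(2d-1-o(1))(\ln m)/m$ with probability at least $1/(4\sqrt d)$.*

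**Proof:** Let $\mathcal D$ be uniform on $[n]$. The class consists of the $d$-element sets and the empty set, which is the target. Give the $d$-element sets equal prior weights, and give the empty set half that weight.

Choose $n=n(m)$ so that $n(1-1/n)^m\to2d-1$. Then $n\sim m/\ln m$. By the classical occupancy limit theorem, the number of unseen instances tends in distribution to a Poisson variable with mean $2d-1$. It therefore equals $2d-1$ with limiting probability at least $1/(e\sqrt{2d-1})>1/(4\sqrt d)$.

On this event, each unseen instance belongs to $\binom{2d-2}{d-1}$ consistent $d$-element sets and is absent from $\binom{2d-2}{d}$ of them. The first number exceeds the second by at least one, so the Bayes algorithm errs on all $2d-1$ unseen instances. ∎

This example needs the number of unseen instances to lie just below $2d$, which happens only in a narrow range of sample sizes. To cover all sample sizes we use many blocks. Each block has a second part that removes it from the version space at the right time.

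**Theorem 4.** *For every $\varepsilon>0$ and every sufficiently large $d$, there are a class of VC dimension at most $d$, a nondegenerate prior, a target and a distribution such that*
$$\mathrm{Bayes}_{m+1}\ge(2-\varepsilon)\frac{d\ln m}m\quad\text{for all sufficiently large }m.$$

**Proof:** Assume $\varepsilon<1/20$, and put $s=\lceil\varepsilon d\rceil$ and $\lambda=2(d-s)e^{-4\varepsilon}$. Starting from a sufficiently large $m_1$, define
$$m_{j+1}=m_j\Big(1+\frac\varepsilon{\ln m_j}\Big),\qquad u_j=(1-\varepsilon)\frac{\ln m_j}{m_j}.$$
Block $j$ consists of disjoint sets $X_j$ and $X'_j$ with $\lceil\lambda m_j^{1-\varepsilon}\rceil$ and $\lceil sm_j^{1-\varepsilon}\rceil$ instances, each of probability $u_j$. Only $O(\varepsilon^{-1}\ln x)$ of the $m_j$ lie in $[x,2x]$, so the total probability is below 1 when $m_1$ is large. Put the remainder on one extra instance.

A concept of block $j$ is the union of $d-s$ instances of $X_j$ and $s$ instances of $X'_j$. The class consists of all these concepts and the empty set, which is the target. Its VC dimension is at most $d$.

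Give the concepts within a block equal positive weights. Let the weights decrease so fast that each concept outweighs all later blocks together by a factor of $4d$. The empty set gets weight zero. The prior is still nondegenerate, because a finite sample misses all but finitely many blocks.

Let $m_i\le m<m_{i+1}$. We have $e^{u_jm_j}=m_j^{1-\varepsilon}$ and $u_j(m_{j+1}-m_j)=\varepsilon(1-\varepsilon)$, and the gaps $m_{j+1}-m_j$ increase. Hence the expected number of unseen instances is

- at most $se^{-\varepsilon(i-j)/2}$ in $X'_j$, for each $j<i$;
- at least $se^{\varepsilon/2}$ in $X'_{i+2}$;
- between $\lambda e^{-3\varepsilon}$ and $\lambda e^{3\varepsilon}$ in each of $X_i$, $X_{i+1}$ and $X_{i+2}$.

The events that distinct instances are unseen are negatively correlated, so each count has variance at most its mean. Apply Chebyshev's inequality, summing a geometric series over $j<i$. With probability $1-O_\varepsilon(1/d)$, all of the following hold:

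- every $X'_j$ with $j<i$ has fewer than $s$ unseen instances;
- $X'_{i+2}$ has at least $s$;
- each of $X_i,X_{i+1},X_{i+2}$ has at least $2(d-s)e^{-8\varepsilon}\ge d-s$, and fewer than $2(d-s)$.

The first block $j$ containing a consistent concept is then $i$, $i+1$ or $i+2$. Each unseen instance of $X_j$ belongs to at least a fraction $\frac12+\frac1{4d}$ of the consistent concepts of that block. Its posterior probability of being positive is therefore at least $(\frac12+\frac1{4d})/(1+\frac1{4d})>\frac12$. Thus $\mathrm{err}_m\ge2(d-s)e^{-8\varepsilon}u_j$, where $u_j\sim(1-\varepsilon)(\ln m)/m$. Rescaling $\varepsilon$ gives the theorem. ∎

## 9 Conclusions and open problems

As a statement about classes of density at most $d$, the cumulative bound (1) has the best possible leading constant. As a statement uniform in the VC dimension, so does the Bayes bound in (3), even on a single fixed problem. For each fixed dimension, the latter can be improved from $2d$ to $2d-1$.

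Two questions are not settled here.

*The constant in (1) for the VC dimension itself.* For the class of Theorem 1 we know only that the VC dimension is at most $2d$. Can its learning curve be reproduced with VC dimension $(1+o(1))d$?

*The expected error for fixed $d$.* Theorems 2 and 3 give the exact high-confidence constant for every $d$. For the expectation, Theorems 2 and 4 determine the constant only up to a factor that tends to 1 as $d$ grows.

## Appendix

Here we prove Theorem 2. The proof bounds a high moment of the error by counting the sets on which a vote can be wrong.

Let $\mathcal E$ be a family of subsets of $[M]$, each of size at most $k$. Call a $k$-element set $K$ *bad* if some probability distribution on the members of $\mathcal E$ contained in $K$ covers each element of $K$ with probability strictly greater than $1/2$.

**Lemma 4.** *Fix $d\ge1$. If $\mathcal E$ has VC dimension at most $d$ and $k=O(\ln M)$, then there are at most $M^{2d-1+o(1)}$ bad sets.*

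**Proof:** Let $\mathcal E_I$ be the family of members containing $I$. For $A\ge1$, let $\Phi_A(I)$ be the set of elements that lie in at least a fraction $1/A$ of $\mathcal E_I$, taken to be empty if $\mathcal E_I$ is empty. Then $|\Phi_A(I)|\le Ak$.

We first count small subsets of bad sets. Take any $2d$ elements of a bad set. By averaging, some $d+1$ of them form a set $G$ contained in a member of $\mathcal E$. Since $G$ is not shattered, some $I\subsetneq G$ is not the trace of any member on $G$. Every member of $\mathcal E_I$ then meets $G\setminus I$, so some element of $G\setminus I$ lies in $\Phi_{d+1}(I)$.

Thus for $r\ge2d$, every $r$-element subset of a bad set arises from an $(r-1)$-element one in the following way: choose a subset $I$ of size at most $d$, and add an element of $\Phi_{d+1}(I)$. By induction, the number of $r$-element subsets of bad sets is at most
$$M^{2d-1}\big((r+1)^d(d+1)k\big)^r.\tag{9}$$

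Next we describe a member $E\in\mathcal E$ by a few of its elements. Let $A=e^{\sqrt{\ln M}}$ and start with $I=\emptyset$. While $E\not\subseteq\Phi_A(I)$, add an element of $E\setminus\Phi_A(I)$ to $I$. Each step divides $|\mathcal E_I|$ by more than $A$, and $E$ remains in $\mathcal E_I$. Sauer's lemma [10] gives $|\mathcal E|\le(M+1)^d$, so the process ends with $|I|=O(\sqrt{\ln M})$. Given $I$, Sauer's lemma on $\Phi_A(I)$ leaves at most $(Ak+1)^d$ choices for $E$.

Finally, a bad set $K$ is a union of $t=\lfloor\log k\rfloor+1$ members, since some member inside $K$ covers more than half of any nonempty subset of $K$. The union of their $t$ sets $I$ is a subset of $K$ of size $r=O(t\sqrt{\ln M})$.

We specify $K$ by this union, counted by (9); by the $t$ sets $I$ inside it, in at most $2^{rt}$ ways; and by the $t$ members, in at most $(Ak+1)^{dt}$ ways. Summing over $r$, the total is at most
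$$M^{2d-1}\exp\big(O(\sqrt{\ln M}\,(\ln\ln M)^2)\big).\qquad∎$$

**Proof of Theorem 2:** Let $k=\lceil(2d-1)\ln m\rceil$ and $M=m+k$. The moment $\mathbf E[\mathrm{err}_m^k]$ is the probability of erring on all of $k$ independent test instances, with independent coins for ties.

We may assume that $\mathcal D$ has finite support. Indeed, replacing $\mathcal D$ by the empirical distribution of $n$ independent draws changes this probability, on average, by at most $M^2/n$. After restricting to the support, the class is finite and every concept has positive weight.

We may also assume that there are no ties. Change the weight of the $i$th concept by $+\delta2^i$ to form one prior, and by $-\delta2^i$ to form another, normalizing both. For small $\delta$, neither prior has ties. Both preserve all strict decisions, and they resolve each original tie in opposite ways. The original error is the average of their two errors, so by convexity it suffices to bound their $k$th moments.

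Now fix $M$ instances. Each concept disagrees with the target on some set of positions in $[M]$. Let $\mathcal E$ consist of those sets that have size at most $k$. This family has VC dimension at most $d$.

If the algorithm is trained outside a $k$-element set $K$ and errs on all of $K$, then its posterior shows that $K$ is bad. By symmetry, the test positions may be taken to be a uniformly random $k$-element set. Lemma 4 therefore gives
$$\mathbf E[\mathrm{err}_m^k]\le M^{2d-1+o(1)}\Big/\binom Mk\le\frac{k!\,e^{(1+o(1))k}}{m^k}.$$
By Stirling's formula, $\mathbf E[\mathrm{err}_m^k]^{1/k}\le(1+o(1))k/m$. Jensen's inequality gives the first statement of the theorem, and Markov's inequality gives the second. ∎

## References

[1] A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning* 30, 1998.

[2] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning* 66, 2007.

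[3] R. G. Gallager. *Information Theory and Reliable Communication*. Wiley, 1968.

[4] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69, 1995.

[5] D. Haussler, M. Kearns and R. E. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning* 14, 1994. Equation numbers refer to the preprint.

[6] D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation* 115, 1994.

[7] J. Komlós, J. Pach and G. Woeginger. Almost tight bounds for $\varepsilon$-nets. *Discrete and Computational Geometry* 7, 1992.

[8] Y. Li, P. M. Long and A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory* 47, 2001.

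[9] D. Rawal and N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

[10] N. Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A* 13, 1972.
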